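# Minimax Double-Barrier Strategies for Spectrally Negative Lévy Processes with Unknown Control Opportunities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spectrally negative Lévy process with finite mean, controlled under a convex running cost and proportional control costs, discounted at rate $q$. It can be pushed up at any time, but pushed down only at a sequence of stopping times whose law is unknown and which may depend on the process. The controller knows only that the conditional expected discounted wait for the next opportunity never exceeds that of a Poisson process with rate $r$. We solve the resulting minimax problem. A minimax strategy is the double-barrier strategy that is optimal for independent Poisson opportunities at an explicit rate $\hat r\le r$. The worst-case opportunities are triggered by drawdowns. For driftless Brownian motion $\hat r=r^2/(q+2r)$, and for processes with non-negative mean $\hat r\ge re^{-1-q/r}$, which is sharp.

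## 1 Introduction

An inventory that can be replenished at any moment, but sold only when a buyer appears, gives rise to a two-sided control problem with one control restricted to discrete times. Yamazaki and Zhang [YZ] solved this problem for a spectrally negative Lévy process and a convex running cost, when buyers arrive according to an independent Poisson process. The optimal strategy reflects the process at a lower barrier and, at each arrival, sells the excess over an upper barrier.

A seller may well have a bound on the expected wait for a buyer without knowing anything else about the arrivals. In particular, buyers may tend to come when the stock has just fallen and they are least needed. We therefore ask: *what should the controller do if a bound on the expected wait is all that is known?*

We allow any sequence of stopping times for which, at every moment, the conditional expected discounted wait is at most $1/(q+r)$. No independence, stationarity or Markov property is assumed. The problem nevertheless has an explicit solution. With $W^{(q)}$ the scale function and $\psi$ the Laplace exponent, put
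$$\theta=\max_{z\ge0}\frac{W^{(q)}(z)}{(q+r)^{-1}+\int_0^zW^{(q)}(y)\,dy},\qquad \hat r=\psi(\theta)-q. \tag{1.1}$$
Under the assumptions of Section 2, Theorem 4.4 shows that the Poissonian strategy for rate $\hat r$ is minimax. From any starting point below the upper barrier, its worst-case cost is exactly the Poissonian value at rate $\hat r$. In the worst case, a buyer arrives whenever the uncontrolled process has fallen from its recent maximum by more than the maximizer in (1.1), with some randomization in degenerate cases. The rate $\hat r$ depends on neither the running cost nor the control costs.

The proof has four steps:

1. We prove a sharp inequality for the occupation measure of a double-barrier strategy, valid for all the arrival sequences considered. Drawdown times give equality at every level at once.
2. We deduce that, from below the upper barrier, drawdown times and Poisson times with rate $\hat r$ produce the same occupation measure. This determines the barriers.
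3. We write the cost of the candidate strategy as a fixed quantity minus a positive mixture of the slacks in the inequality.
4. We check that no strategy does better against drawdown times.

Poissonian control has also been solved for Lévy processes with two-sided jumps; see [NY] and [MNP]. Beyond the Poisson case, Menaldi and Robin [MR] study stopping at renewal times and Saarinen and Taipale [ST] at Erlang times. Dekker et al. [DLSV] develop simulation methods for stopping opportunities that depend on the reward. In these works the law of the opportunities is given. In robust singular control, as in [ADF], the ambiguity concerns the dynamics of the state. We know of no earlier minimax solution in which it concerns the opportunities.

Several ingredients come from elsewhere. The equations for the barriers are those of [YZ], and the test function in Section 4 is, up to an affine term, a classical double-barrier cost from [BY]. Step 4 is the usual subgradient argument for convex singular control, as in [BR]. For Brownian motion without discounting, our waiting condition is a BMO bound on the stopped process. Step 1 is then a form of the sharp John–Nirenberg inequality of Slavin and Vasyunin [SV]; see [IOSVZ] for general integral functionals and [Os] for martingales. Drawdown times appear as extremals in Dubins and Schwarz [DS]. What we add is the inequality for spectrally negative processes with discounting, and the solution of the control problem.

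Section 2 states the problem, Section 3 studies double-barrier strategies, and Section 4 proves the main theorem. Section 5 gives bounds on $\hat r$ and examples. Appendix A treats opportunities independent of the process, and Appendix B contains the technical proofs. Throughout, $f'$ is the right derivative of a convex function $f$, and $*$ denotes convolution.

## 2 Problem formulation

Let $X$ be a spectrally negative Lévy process. We write $\mathbb E_x$ for expectation when $X(0)=x$, and $\mathbb E=\mathbb E_0$.

**Assumption 2.1.** $X$ is not the negative of a subordinator, and $\beta:=\mathbb E[X(1)]$ is finite.

The Laplace exponent and the generator of $X$ are
$$\psi(s)=\beta s+\frac{\sigma^2}{2}s^2+\int_{(-\infty,0)}(e^{sz}-1-sz)\,\mu(dz),$$
$$\mathcal L\varphi(y)=\beta\varphi'(y)+\frac{\sigma^2}{2}\varphi''(y)+\int_{(-\infty,0)}\big(\varphi(y+z)-\varphi(y)-z\varphi'(y)\big)\,\mu(dz).$$
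If $X$ has bounded variation, it is a drift $\delta t$, with $\delta>0$, minus a driftless subordinator. Fix $q,r>0$, unit control costs $C_U,C_D\in\mathbb R$, and a running cost $f$.

**Assumption 2.2.** We have $C:=C_U+C_D>0$. The function $f$ is convex and of polynomial growth, with $f'(-\infty)<-qC_U$ and $f'(\infty)>qC_D$.

Both assumptions follow from those of [YZ].

A *clock* $\mathcal T$ consists of a filtered probability space satisfying the usual conditions, on which $X$ is a Lévy process with respect to the filtration $(\mathcal F(t))$, together with finite stopping times $0=T_0<T_1<\cdots\uparrow\infty$. Put $m:=1/(q+r)$. We write $\mathcal T\in\mathfrak T_r$ if, for every $i\ge0$ and every stopping time $S$,
$$\mathbb E_x\Big[\int_S^{T_{i+1}}e^{-q(t-S)}dt\,\Big|\,\mathcal F(S)\Big]\le m\quad\text{on }\{T_i\le S<T_{i+1}\}. \tag{2.1}$$
An independent Poisson process with rate $r$, in the filtration that it generates with $X$, gives equality. By Jensen's inequality, (2.1) also holds whenever the conditional expected wait never exceeds $q^{-1}\log(1+q/r)$. This includes equally spaced dates with at most that spacing.

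Given a clock, a strategy $\pi$ is a pair $(R^\pi,L^\pi)$ of adapted, non-decreasing càdlàg processes, vanishing at $0-$, such that $L^\pi$ moves only by jumps at $T_1,T_2,\dots$. It is *admissible* if $\mathbb E_x\int_{[0,\infty)}e^{-qt}(dR^\pi+dL^\pi)<\infty$. With $Y^\pi=X+R^\pi-L^\pi$, its cost is
$$v^\pi(x;\mathcal T)=\mathbb E_x\Big[\int_0^\infty e^{-qt}f(Y^\pi(t))\,dt+\int_{[0,\infty)}e^{-qt}(C_U\,dR^\pi+C_D\,dL^\pi)\Big]\in(-\infty,\infty].$$
Let $\tilde f(y)=f(y)+qC_Uy$. Integration by parts gives
$$v^\pi(x;\mathcal T)=\mathbb E_x\Big[\int_0^\infty e^{-qt}\tilde f(Y^\pi(t))\,dt+C\int_{[0,\infty)}e^{-qt}dL^\pi\Big]-C_U\Big(x+\frac\beta q\Big). \tag{2.2}$$

We seek a saddle point: a rule $\pi^*$ that does not use the law of the clock, and a clock $\mathcal T^*\in\mathfrak T_r$, such that
$$v^{\pi^*}(x;\mathcal T)\le v^{\pi^*}(x;\mathcal T^*)\le v^\pi(x;\mathcal T^*)$$
for all $\mathcal T\in\mathfrak T_r$ and all admissible $\pi$. The first inequality covers clocks that react to the controlled process, since these are adapted.

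## 3 Periodic-classical barrier strategies

For $a<b$, the strategy $\pi_{a,b}$ and its controlled process $Y$ are defined as follows. Set $Y(0)=x\vee a$. For $t\ge T_i$, let $U_i(t)$ start from $Y(T_i)$, follow the increments of $X$, and be reflected from below at $a$. Then
$$Y=U_i\ \text{ on }[T_i,T_{i+1}),\qquad Y(T_{i+1})=U_i(T_{i+1})\wedge b.$$

### 3.1 Scale functions and the effective rate

Let $\Phi_q$ be the positive root of $\psi(s)=q$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-q)$ for $s>\Phi_q$. Put $\overline W(z)=\int_0^zW(y)\,dy$ and $Z=1+q\overline W$. Write $\tau_c^\pm$ for the first passage times of $X$ above and below $c$. We use the following facts; see [KKR] and [K, Chapter 8], and also [AKP] for (S3) and [Pi] for (S4).

- **(S1)** $W(z)=O(e^{\Phi_qz})$, and $W$ has one-sided derivatives $W'_\pm$ on $(0,\infty)$. If $X$ has unbounded variation, these agree and $W(0)=0$. Otherwise $W(0)=1/\delta$.
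- **(S2)** For $c>0$ and $0\le z\le c$,
$$\mathbb E_z[e^{-q\tau_0^-}]=Z(z)-\frac{q}{\Phi_q}W(z),\qquad \mathbb E_z\int_0^{\tau_0^-\wedge\tau_c^+}e^{-qt}dt=\frac{\overline W(c)}{W(c)}W(z)-\overline W(z).$$
- **(S3)** If $\kappa_c$ is the first time at which $\sup_{s\le t}X(s)-X(t)>c$, where $c>0$, then $\mathbb E\int_0^{\kappa_c}e^{-qt}dt=W(c)^2/W'_+(c)-\overline W(c)$.
- **(S4)** The process $X$ reflected at $a$ and started at $x\ge a$ has $q$-resolvent density $(\Phi_q/q)Z(x-a)e^{-\Phi_q(y-a)}-W(x-y)$ for $y>a$.

Suppose that $\varphi\in C^1$ vanishes near $-\infty$, that $\varphi'$ is locally Lipschitz, and that $\varphi''(y)=O(e^{\Phi_qy})$. Fubini's theorem and integration by parts give
$$\int e^{-sy}(\mathcal L-q)\varphi(y)\,dy=(\psi(s)-q)\int e^{-sy}\varphi(y)\,dy,\qquad s>\Phi_q. \tag{3.1}$$
In particular, $(\mathcal L-q)(W*h)=h$ for $h\in C_c^\infty(\mathbb R)$.

**Lemma 3.1.** *The maximum in (1.1) is attained, and $\theta>\Phi_q$. Thus $\hat r>0$ and $\theta=\Phi_{q+\hat r}$. Let $\eta$ be the smallest maximizer and put*
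$$\chi(z):=\theta^{-1}W(z\wedge\eta)-\overline W(z\wedge\eta),\qquad z\in\mathbb R.$$
*Then $\chi\ge0$, $\chi=0$ on $(-\infty,0)$, and $\chi=m$ on $[\eta,\infty)$.*

*Proof.* By (S2), $W(z)-\Phi_q\overline W(z)\to\Phi_q/q>\Phi_qm$ as $z\to\infty$. So the ratio in (1.1) eventually exceeds $\Phi_q$ and converges to it, which proves the first claim. We have $\chi(\eta)=m$ by definition. Since $1/\theta>\overline W(\eta)/W(\eta)$, the second identity in (S2) gives $\chi\ge0$ on $[0,\eta]$ when $\eta>0$. The case $\eta=0$ is immediate. ∎

### 3.2 The drawdown clock

Let $N$ be a Poisson process, possibly with rate zero, such that $(X,N)$ is a Lévy process. We use the completed filtration of $(X,N)$. Given $T_i$, let $T_{i+1}$ be the first later time at which $N$ jumps or the drawdown
$$D_i(t):=\sup_{T_i\le s\le t}X(s)-X(t)$$
exceeds $\eta$. The process $N$ is needed only when $\eta=0$ or $W$ has a kink at $\eta$.

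**Lemma 3.2.** *$N$ can be chosen so that $\mathbb E\int_0^{T_1}e^{-qt}dt=m$ and*
$$D_i\le\eta\ \text{ on }[T_i,T_{i+1}),\qquad D_i(T_{i+1})\ge\eta. \tag{3.2}$$
*The resulting clock $\mathcal T^*$ belongs to $\mathfrak T_r$, with equality in (2.1) on $\{D_i(S)=0\}$.*

The proof is in Appendix B.1. We shall also start this clock with an *initial drawdown* $z\in[0,\eta]$, meaning that the supremum in $D_0$ starts from $x+z$. Then $T_1=0$ is possible, which is harmless. Unless stated otherwise, $z=0$.

Let $\mathcal P$ be the clock given by an independent Poisson process with rate $\hat r$, in the completed filtration that it generates with $X$.

### 3.3 The occupation measure

For a clock and the strategy $\pi_{a,b}$, define
$$\nu(dy)=\mathbb E_x\int_0^\infty e^{-qt}1_{\{Y(t)\in dy\}}dt,\qquad \bar\nu(u)=\nu((u,\infty)),$$
$$j(u)=\mathbb E_x\sum_{i\ge0}e^{-qT_{i+1}}1_{\{U_i(T_{i+1})>u\}},\qquad u>b.$$
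Thus $\int_b^\infty j(u)\,du$ is the expected discounted amount sold. The next lemma is proved in Appendix B.2.

**Lemma 3.3.** *For every clock, $\pi_{a,b}$ is admissible, and $\nu$ has a density $g$ and moments of all orders. If $\varphi$ vanishes on $(-\infty,a]$ and has a bounded Lipschitz derivative, then*
$$\varphi(x)+\int(\mathcal L-q)\varphi\,d\nu=\int_b^\infty\varphi'(u)j(u)\,du. \tag{3.3}$$

The following is the central estimate. For $x\le b$, it says that the hazard rate of $\nu$ above $b$ is at least $\theta$.

**Proposition 3.4.** *For every $\mathcal T\in\mathfrak T_r$, $a<b$ and $x\in\mathbb R$,*
$$\bar\nu(u)-\theta^{-1}g(u)\le\chi(x-u)\quad\text{for a.e. }u>b. \tag{3.4}$$
*Equality holds for $\mathcal T^*$. If $x\le b$, equality also holds for $\mathcal T^*$ with any initial drawdown, and for $\mathcal P$.*

*Proof.* Let $\nu_i$ be the contribution of $[T_i,T_{i+1})$ to $\nu$. Fix $i$ and write $U=U_i$, $T=T_{i+1}$ and $y_i=Y(T_i)$. We have $y_i\le c_i$, where $c_0=x\vee a$ and $c_i=b$ for $i\ge1$. For $c\ge c_i$, put
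$$\tau_c=\inf\{t\ge T_i:U(t)\ge c\},\qquad \rho_c=\tau_c\wedge T.$$
Take $h\in C_c^\infty(b,\infty)$ and apply Itô's formula to $e^{-qt}(W*h)(U(t))$ on $[T_i,\rho_c]$. There $U\le c$, and the reflection contributes nothing because $W*h$ vanishes on $(-\infty,b]$. It follows that the contribution of $[T_i,\rho_c)$ to $\nu$ has, on $(b,\infty)$, the density
$$g_i(u,c)=\mathbb E_x\big[e^{-q\rho_c}W(U(\rho_c)-u)-e^{-qT_i}W(y_i-u)\big].$$
These densities are left-continuous in $u$, so they increase with $c$ for every $u$. Their limit $g_i(u)$ as $c\to\infty$ is a density of $\nu_i$.

Fix $u>b$ with $c:=u+\eta\ge c_i$, and put $\zeta=U(\rho_c)-u\le\eta$. As $U$ has no upward jumps, $\zeta=\eta$ on $\{\rho_c<T\}$. Lemma 3.1 therefore gives
$$\overline W(\zeta)+m1_{\{\rho_c<T\}}\le\theta^{-1}W(\zeta). \tag{3.5}$$
We compute the time spent above $u$ before $\rho_c$ by integrating $g_i(\cdot,c)$, and bound the time after $\rho_c$ by (2.1). This yields
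$$\begin{aligned}
\bar\nu_i(u)&\le\mathbb E_x\big[e^{-q\rho_c}\big(\overline W(\zeta)+m1_{\{\rho_c<T\}}\big)-e^{-qT_i}\overline W(y_i-u)\big]\\
&\le\theta^{-1}g_i(u,c)+\mathbb E_x[e^{-qT_i}\chi(y_i-u)]\\
&\le\theta^{-1}g_i(u)+\mathbb E_x[e^{-qT_i}\chi(y_i-u)].
\end{aligned} \tag{3.6}$$
The last expectation is $\chi(x-u)$ for $i=0$ and zero for $i\ge1$.

The only remaining case is $i=0$ and $x>u+\eta$. Then (2.1) gives $\bar\nu_0(u)\le m=\chi(x-u)$. Summing over $i$ proves (3.4).

For $\mathcal P$ and $x\le b$, each $\nu_i$ is a mixture of $(q+\hat r)$-resolvents of the reflected process, started at or below $b$. By (S4), its density on $(b,\infty)$ is proportional to $e^{-\theta u}$, which gives equality. Equality for $\mathcal T^*$ is proved, for each $i$ separately, in Appendix B.3. ∎

Equality in (3.4) determines all of $\nu$. Put
$$Z(z,\theta)=\hat r\int_0^\infty e^{-\theta s}W(z+s)\,ds,\qquad Z'(z,\theta)=\theta Z(z,\theta)-\hat rW(z)>0.$$
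The second function is the derivative of the first for $z\neq0$.

**Lemma 3.5.** *Let $x\le b$. Under $\mathcal T^*$ with any initial drawdown, and under $\mathcal P$,*
$$g(y)=\frac{Z(x-a)}{qZ(b-a,\theta)}Z'(b-y,\theta)-W(x-y)\quad\text{for a.e. }y>a. \tag{3.7}$$

*Proof.* By Proposition 3.4, $\bar\nu(u)=\bar\nu(b)e^{-\theta(u-b)}$ for $u\ge b$. If $\varphi\in C_c^\infty(b,\infty)$, then $(\mathcal L-q)\varphi$ vanishes on $(-\infty,b]$. So (3.3) and (3.1) give
$$\int\varphi'j\,du=\hat r\int\varphi\,d\nu=\hat r\int\varphi'\bar\nu\,du.$$
Hence $j-\hat r\bar\nu$ is a.e. constant on $(b,\infty)$. The constant is zero, because both functions are integrable.

Thus $g$ and $j$ decay like $e^{-\theta u}$. Since $\theta>\Phi_q$, a smooth cut-off and dominated convergence extend (3.3) to $\varphi=W*h$ with $h\in C_c^\infty(a,\infty)$. We obtain
$$\int h\,d\nu=\bar\nu(b)\int h'(y)Z(b-y,\theta)\,dy-(W*h)(x).$$
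Therefore $g(y)=\bar\nu(b)Z'(b-y,\theta)-W(x-y)$ on $(a,\infty)$. The total mass $1/q$ determines $\bar\nu(b)$. ∎

### 3.4 Candidate barriers

Let $p_a(x)=-\int_a^xW(x-y)\tilde f'(y)\,dy$ for $x>a$, and $p_a(x)=0$ for $x\le a$. Define
$$\Gamma(a,b)=\int_a^\infty\tilde f'(y)Z(b-y,\theta)\,dy+\frac{\hat r}{\theta}C=\hat r\int_0^\infty e^{-\theta s}\big(C-p_a(b+s)\big)\,ds,$$
$$\gamma(a,b)=\int_a^\infty\tilde f'(y)Z'(b-y,\theta)\,dy=\theta\Gamma(a,b)-\hat r\big(C-p_a(b)\big).$$
These are the functions in [YZ, (3.12)–(3.13)], at rate $\hat r$. In the setting of Lemma 3.5,
$$\int\tilde f'\,d\nu=\frac{Z(x-a)}{qZ(b-a,\theta)}\gamma(a,b)+p_a(x),\qquad x\le b. \tag{3.8}$$

**Proposition 3.6.** *There exist $a^*<b^*$ with $\Gamma(a^*,b^*)=\gamma(a^*,b^*)=0$.*

Under the assumptions of [YZ], this is their Proposition 3.13. Appendix B.4 gives a short proof under ours.

## 4 Verification

Fix a pair as in Proposition 3.6. In this section we write $a=a^*$, $b=b^*$, $p=p_a$ and $\pi^*=\pi_{a,b}$. Then $p(b)=C$, and (3.8) gives $p(x)=\int\tilde f'd\nu$ for $x\le b$.

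Under $\mathcal T^*$, the process $Y$ is pathwise non-decreasing in its starting point. Hence $p$ increases from $0$ to $C$ on $[a,b]$. It is also locally Lipschitz, with $p'(y)=O(e^{\Phi_qy})$, because
$$p(x)=-\tilde f'(a)\overline W(x-a)-\int_{(a,\infty)}\overline W(x-y)\,\tilde f'(dy).$$
Consequently
$$w(x):=\int_a^xp(y\wedge b)\,dy$$
is convex and satisfies the hypotheses of Lemma 3.3. Define
$$k=(\mathcal L-q)w+\tilde f-\tilde f(a)\ \text{ on }(a,\infty),\qquad K(y)=\theta\int_0^\infty e^{-\theta s}k(y+s)\,ds\ \text{ for }y\ge b.$$

**Lemma 4.1.** *We have $k=0$ a.e. on $(a,b)$ and $k=K-K'/\theta$ on $(b,\infty)$. Moreover $K(b)=0$, and $K'$ is non-negative and of polynomial growth.*

*Proof.* Let $P(x)=\int_a^xp(y)\,dy$, so that $P=-W*\big((\tilde f-\tilde f(a))1_{(a,\infty)}\big)$. By (3.1) and uniqueness of Laplace transforms, $(\mathcal L-q)P=\tilde f(a)-\tilde f$ a.e. on $(a,\infty)$. Thus $k=(\mathcal L-q)(w-P)$ a.e. there. Since $w=P$ on $(-\infty,b]$, we get $k=0$ a.e. on $(a,b)$. Using (3.1) again,
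$$\int_b^\infty e^{-\theta y}k(y)\,dy=\frac{\hat r}{\theta}\int_b^\infty e^{-\theta y}(C-p(y))\,dy=\frac{e^{-\theta b}}{\theta}\Gamma(a,b)=0.$$
So $K(b)=0$.

The function $\Delta(y)=w(y)-w(b)-C(y-b)$ is convex and non-negative, and vanishes on $[b,\infty)$. For $y>b$,
$$k(y)=\tilde f(y)-\tilde f(a)-qw(y)+C\beta+\int_{(-\infty,0)}\Delta(y+z)\,\mu(dz).$$
As $w$ is affine there, $k$ is convex and of polynomial growth on $(b,\infty)$. The same then holds for $K$.

The function $k-\sigma^2w''/2$ has a continuous version on $(a,\infty)$. It equals $-\sigma^2p'/2\le0$ a.e. on $(a,b)$, and it equals $k$ on $(b,\infty)$. Hence $k(b+)\le0$. Finally, $K'=\theta(K-k)$, so $K'(b)=-\theta k(b+)\ge0$. Convexity gives $K'\ge0$. ∎

Our candidate for the value is
$$V(x):=\frac{\tilde f(a)}{q}-C_U\Big(x+\frac\beta q\Big)+w(x)+\int_b^{x\vee b}K'(u)\chi(x-u)\,du. \tag{4.1}$$

**Lemma 4.2.** *For every clock and every $x$,*
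$$v^{\pi^*}(x;\mathcal T)=V(x)-\int_b^\infty K'(u)\big[\chi(x-u)-\bar\nu(u)+\theta^{-1}g(u)\big]\,du. \tag{4.2}$$

*Proof.* Since $w'=C$ on $[b,\infty)$, (3.3) gives $C\int_b^\infty j\,du=w(x)+\int(\mathcal L-q)w\,d\nu$. Substituting in (2.2),
$$v^{\pi^*}(x;\mathcal T)=\frac{\tilde f(a)}{q}-C_U\Big(x+\frac\beta q\Big)+w(x)+\int k\,d\nu.$$
By Lemma 4.1 and Fubini's theorem, $\int k\,d\nu=\int_b^\infty K'(u)[\bar\nu(u)-\theta^{-1}g(u)]\,du$. ∎

**Lemma 4.3.** *The strategy $\pi^*$ is optimal under $\mathcal T^*$, and also under $\mathcal P$.*

*Proof.* Under $\mathcal T^*$, let $D=D_i$ on $[T_i,T_{i+1})$. Under $\mathcal P$, let $D\equiv0$. In either case $(Y,D)$ is a strong Markov process. Let $\Psi(y,z)$ be the value of $\int\tilde f'd\nu$ when it starts from $(y,z)$.

By (3.8), $\Psi(y,z)=p(y)$ for $y\in[a,b]$, whatever the value of $z$. By monotonicity in the starting point, $\Psi(y,z)\ge C$ for $y\ge b$. The process $\Psi_t:=\Psi(Y(t),D(t))$ therefore has two properties:

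- $\Psi_t\ge0$, with equality when $Y(t)=a$;
- $\Psi_{T_i}\le C$ for $i\ge1$, with equality when $Y(T_i)=b$.

Let $A$ be one of $R^{\pi^*},L^{\pi^*},R^\pi,L^\pi$, where $\pi$ is admissible. Since $\tilde f'(Y)\ge\tilde f'(a)$, Fubini's theorem and optional projection give
$$\mathbb E_x\int_0^\infty e^{-qt}\tilde f'(Y(t))A(t)\,dt=\mathbb E_x\int_{[0,\infty)}e^{-qt}\Psi_t\,dA(t).$$
By the two properties, this is finite except possibly for $A=R^\pi$, when it lies in $[0,\infty]$. They also show that $\Psi\,dR^{\pi^*}$ and $(C-\Psi)\,dL^{\pi^*}$ vanish. Inserting $\tilde f(Y^\pi)-\tilde f(Y)\ge\tilde f'(Y)(Y^\pi-Y)$ in (2.2), we obtain
$$v^\pi-v^{\pi^*}\ge\mathbb E_x\int_{[0,\infty)}e^{-qt}\big(\Psi_t\,dR^\pi(t)+(C-\Psi_t)\,dL^\pi(t)\big)\ge0.\qquad∎$$

**Theorem 4.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\hat r$ be given by (1.1), $(a^*,b^*)$ by Proposition 3.6, and $V$ by (4.1). Put $\pi^*=\pi_{a^*,b^*}$.*

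*(i) For every $x\in\mathbb R$, every $\mathcal T\in\mathfrak T_r$, and every $\pi$ admissible under the drawdown clock $\mathcal T^*\in\mathfrak T_r$,*
$$v^{\pi^*}(x;\mathcal T)\le V(x)=v^{\pi^*}(x;\mathcal T^*)\le v^\pi(x;\mathcal T^*).$$

*(ii) The strategy $\pi^*$ is optimal for independent Poisson opportunities with rate $\hat r$. For $x\le b^*$, the value of that problem is $V(x)$.*

*Proof.* By Lemma 4.1 and Proposition 3.4, the integrand in (4.2) is non-negative for $\mathcal T\in\mathfrak T_r$. It vanishes a.e. for $\mathcal T^*$, and for $\mathcal P$ when $x\le b^*$. Lemma 4.3 gives the remaining assertions. ∎

The optimality statement in (ii) is the main theorem of [YZ]. Part (i) also solves explicitly the ordinary control problem under the drawdown clock. Its optimal barriers are constant, although for $\eta>0$ this clock is not memoryless.

## 5 The effective rate: bounds and examples

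**Proposition 5.1.** *Under Assumption 2.1, $\hat r\le r$, with equality only if $X$ is a pure drift. If in addition $\beta\ge0$, then*
$$\hat r\ge re^{-1-q/r}.$$

*Proof.* Consider $\mathcal T^*$ with $x=0$. Write $T=T_1$, $D=D_0$ and $\overline X=X+D$.

Take $b=0$ and $a<-\eta$, so that $Y=X$ before $T$. Equality in (3.6) for $i=0$ gives $\bar\nu_0(u)=e^{-\theta u}\bar\nu_0(0)$ for $u\ge0$. The strong Markov property gives $\bar\nu_0(u)=\mathbb E[e^{-q\tau_u^+};\tau_u^+<T]\,\bar\nu_0(0)$. As $\bar\nu_0(0)>0$, the expectation equals $e^{-\theta u}$. Integrating over $u$,
$$\mathbb E\int_0^Te^{-qt}\,d\overline X(t)=1/\theta.$$
Itô's formula for $e^{-qt-\theta D(t)}$, together with this identity, yields
$$\mathbb E\big[e^{-qT-\theta D(T)}\big]=\hat r\,\mathbb E\int_0^Te^{-qt-\theta D(t)}dt. \tag{5.1}$$
We have $\mathbb E[e^{-qT}]=1-qm=rm$. By (3.2), the left side of (5.1) is at most $rme^{-\theta\eta}$ and the right side is at least $\hat rme^{-\theta\eta}$. So $\hat r\le r$. Equality forces $\eta=0$ and $D(T)=0$ a.s., that is, $X$ is a pure drift.

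If $\beta\ge0$, integration by parts gives
$$\mathbb E[e^{-qT}D(T)]=\frac1\theta-\beta m-q\,\mathbb E\int_0^Te^{-qt}D(t)\,dt\le\frac1\theta.$$
By Jensen's inequality for the probability measure with density $e^{-qT}/(rm)$, the left side of (5.1) is at least $rme^{-1/(rm)}$. The right side is at most $\hat rm$, and $1/(rm)=1+q/r$. ∎

**Example 5.2 (Brownian motion).** If $\psi(s)=\sigma^2s^2/2$, then $W(z)=(\Phi_q/q)\sinh(\Phi_qz)$. Maximizing in (1.1) gives
$$\cosh(\Phi_q\eta)=1+\frac qr,\qquad \hat r=\frac{r^2}{q+2r}.$$
When $q$ is small relative to $r$, the controller should therefore use the Poissonian barriers for about half the nominal rate.

**Example 5.3 (Infrequent jumps).** Suppose that $X$ has bounded variation and $\mu(-\infty,0)\le r$. Appendix B.1 shows that $\eta=0$ and $\theta=(q+r)/\delta$. Hence
$$\hat r=r-\int_{(-\infty,0)}\big(1-e^{(q+r)z/\delta}\big)\,\mu(dz).$$
Here the worst clock is itself a Poisson process with rate $r$, but one whose arrivals include every jump time of $X$. For $\delta=r$ and jumps of size $-1$ at rate $r$, we have $\beta=0$ and $\hat r=re^{-1-q/r}$. So the lower bound in Proposition 5.1 is attained for every $q$ and $r$.

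## Appendix A. Clocks independent of the process

When $\beta\ge0$, the drop from $r$ to $\hat r$ is entirely due to dependence. We do not treat independent clocks with $\beta<0$.

**Proposition A.1.** *Suppose that Assumptions 2.1 and 2.2 of [YZ] hold and that $\beta\ge0$. Let $(a,b)$ and $v_r$ be the optimal barriers and value function of [YZ] for rate $r$. If $\mathcal T\in\mathfrak T_r$ and $(T_i)$ is independent of $X$, then $v^{\pi_{a,b}}(x;\mathcal T)\le v_r(x)$ for all $x$. Thus the Poisson clock with rate $r$ is least favourable among such clocks.*

*Proof.* We use Proposition 3.8 and Lemmas 4.2, 4.4 and 4.5 of [YZ]. They show that $v_r$ is convex, of polynomial growth, and $C^1$ ($C^2$ if $X$ has unbounded variation). They also give $v_r'=-C_U$ on $(-\infty,a]$, $v_r'(b)=C_D$, and
$$(\mathcal L-q)v_r+f=rG\ \text{ on }[a,\infty),\qquad G(y):=v_r(y)-v_r(y\wedge b)-C_D(y-b)^+.$$
The function $G$ is non-negative, non-decreasing and convex. Itô's formula and the moment bounds of Appendix B.2 give
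$$v^{\pi_{a,b}}(x;\mathcal T)-v_r(x)=\sum_{i\ge0}\mathbb E_x\Big[r\int_{T_i}^{T_{i+1}}e^{-qt}G(U_i(t))\,dt-e^{-qT_{i+1}}G(U_i(T_{i+1}))\Big].$$

By independence, $h_i(s):=\mathbb E_x[G(U_i(T_i+s))\mid(T_n)_n]$ depends on the clock only through $T_1,\dots,T_i$. It is continuous in $s$. It is also non-decreasing, because the reflected process is a submartingale when $\beta\ge0$. For $\ell>0$, let $S_\ell=T_i+\inf\{s\ge0:h_i(s)>\ell\}$, which is a stopping time. The $i$-th term of the sum equals
$$\int_0^\infty\mathbb E_x\Big[1_{\{S_\ell<T_{i+1}\}}\Big((q+r)\int_{S_\ell}^{T_{i+1}}e^{-qt}dt-e^{-qS_\ell}\Big)\Big]d\ell,$$
which is non-positive by (2.1). ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 3.2

The function $W-\theta(m+\overline W)$ is non-positive on $[0,\infty)$ and vanishes at $\eta$. Hence, if $\eta>0$,
$$W'_+(\eta)\le\theta W(\eta)\le W'_-(\eta). \tag{B.1}$$

If $X$ has unbounded variation, then $\eta>0$ and $W'(\eta)=\theta W(\eta)$. Take $N=0$. By (S3), the expected discounted wait is $W(\eta)/\theta-\overline W(\eta)=m$.

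Now let $X$ have bounded variation. Taking Laplace transforms shows that
$$\delta W(z)=1+q\overline W(z)+\int_{(-\infty,0)}\big(\overline W(z)-\overline W(z+y)\big)\,\mu(dy),\qquad z\ge0. \tag{B.2}$$

*Case $\mu(-\infty,0)\le r$.* Then $\delta W\le1+(q+r)\overline W$, so $\eta=0$ and $\theta=(q+r)/\delta$. Take $N$ independent of $X$, with rate $r-\mu(-\infty,0)$. Then $T_1$ is exponential with rate $r$, as required.

*Case $\mu(-\infty,0)>r$.* By (B.2), $W'_+(0)=(q+\mu(-\infty,0))/\delta^2>W(0)^2/m$, where the derivative may be infinite. So $\eta>0$. Differentiating (B.2) gives $W'_-(\eta)-W'_+(\eta)=\mu(\{-\eta\})/\delta^2$. By (B.1),
$$\lambda:=\delta^2\big(\theta W(\eta)-W'_+(\eta)\big)\in[0,\mu(\{-\eta\})].$$
Obtain $N$ by thinning the jumps of $X$ of size $-\eta$, independently, down to rate $\lambda$. The Lévy process $X+\eta N$ is independent of $N$. Its $(q+\lambda)$-scale function $W_1$ has Laplace transform $1/(\psi(s)-q-\lambda e^{-s\eta})$, so
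$$W_1=W+\lambda\,(W*W_1)(\cdot-\eta).$$
Thus $W_1=W$ on $[0,\eta]$, and the right derivative of $W_1$ at $\eta$ is $W'_+(\eta)+\lambda/\delta^2=\theta W(\eta)$. Applying (S3) to $X+\eta N$, with discount rate $q+\lambda$, gives $\mathbb E\int_0^{T_1}e^{-qt}dt=m$.

In every case the drawdown is at least $\eta$ when $N$ jumps, which proves (3.2). The gaps are i.i.d., positive and finite. A larger current drawdown can only bring the next opportunity forward. The claims about (2.1) therefore follow from the strong Markov property of $(X,N)$. ∎

### B.2 Proof of Lemma 3.3

We have $a\le Y\le U_0$, and $U_0(t)$ is stochastically dominated by $x\vee a+\sup_{s\le t}(X(s)-X(0))$. At an independent exponential time, this supremum is exponentially distributed. So $\nu$ has all moments, and $e^{-qt}\mathbb E_x|Y(t)|^n\to0$ for every $n$. Each $\nu_i$ is dominated by a mixture of the resolvents in (S4), so $\nu$ is absolutely continuous.

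For $\varphi$ as in the lemma, $\mathcal L\varphi$ is defined a.e. and bounded. Itô's formula applies to functions with an absolutely continuous derivative [Pr, Theorem IV.71]. Its local martingale terms are martingales, since $\varphi'$ is bounded and $\beta$ is finite. The upward control acts where $\varphi=\varphi'=0$, and so contributes nothing. Hence
$$e^{-qt}\mathbb E_x\varphi(Y(t))-\varphi(x)=\mathbb E_x\int_0^te^{-qs}(\mathcal L-q)\varphi(Y(s))\,ds-\mathbb E_x\sum_{i:\,T_{i+1}\le t}e^{-qT_{i+1}}\int_b^{U_i(T_{i+1})\vee b}\varphi'(u)\,du.$$
Choosing $\varphi$ with $\varphi'=1$ on $[b,\infty)$ and letting $t\to\infty$ shows that $\int_b^\infty j\,du<\infty$. Since $R=Y-X+L$, the strategy is admissible. Dominated convergence now gives (3.3) for general $\varphi$. ∎

### B.3 Equality in Proposition 3.4 for the drawdown clock

We keep the notation of that proof, and put $M=U+D_i$ on $[T_i,T]$. This process is non-decreasing. It increases only when $D_i=0$ or $U=a$, and it jumps only when $U=a$. By (3.2), $U\ge M-\eta$ before $T$.

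If $i=0$ and $x>u+\eta$, the initial drawdown is zero and $U\ge x-\eta>u$ before $T$. So $\bar\nu_0(u)=m$, and $g_0=0$ a.e. on this range of $u$. Equality follows.

Otherwise, let $c=u+\eta\ge c_i$. Then $M(T_i)\le c$, because either $D_i(T_i)=0$ or $y_i\le b$. Consider a point of increase $t\le\tau_c$ of $M$. If $D_i(t)=0$, then $M(t)=U(t)\le c$. If $U(t)=a$ and $t<T$, then $M(t)\le a+\eta<c$. Consequently
$$M\le c\ \text{ on }[T_i,\rho_c],\ \text{ except possibly at }T\text{ when }U(T)=a. \tag{B.3}$$
We check the three inequalities in (3.6) in turn.

*First inequality.* On $\{\tau_c<T\}$, (B.3) forces $D_i(\tau_c)=0$. So (2.1) holds with equality at $\tau_c$. The process $X$ immediately exceeds its starting point, almost surely. Hence $M>c$, and therefore $U>u$, throughout $(\tau_c,T)$.

*Second inequality.* On $\{\tau_c<T\}$, (3.5) is an equality. On $\{T\le\tau_c\}$, (B.3) and $D_i(T)\ge\eta$ give $U(T)\le u$. For all but countably many $u$, the event $\{U(T)=u\}$ is null. Then $\zeta<0$, and both sides of (3.5) vanish.

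*Third inequality.* Let $c'>c$. Between $\tau_{c'}$ and $T$ we have $U\ge c'-\eta>u$. By left-continuity of the densities, $g_i(u,c'')=g_i(u,c')$ for all $c''>c'$. Hence $g_i(u)=g_i(u,c')$.

Now let $c'\downarrow c$. On $\{T\le\tau_c\}$, we have $\rho_{c'}=\rho_c$. On $\{\tau_c<T\}$, we have $\rho_{c'}\downarrow\rho_c$ and $W(U(\rho_{c'})-u)\to W(\eta)$. Bounded convergence gives $g_i(u)=g_i(u,c)$. ∎

### B.4 Proof of Proposition 3.6

Let $\bar a=\inf\{y:\tilde f'(y)\ge0\}$, which is finite. For $\ell\ge0$,
$$\gamma(a,a+\ell)=\int_0^\infty\tilde f'(a+s)Z'(\ell-s,\theta)\,ds.$$
This is jointly continuous in $(a,\ell)$. It is strictly increasing in $a\le\bar a$, positive at $a=\bar a$, and negative for sufficiently negative $a$. It therefore has a unique zero $a(\ell)<\bar a$, which is continuous in $\ell$.

Put $b(\ell)=a(\ell)+\ell$ and $F(\ell)=p_{a(\ell)}(b(\ell))$. Then $F$ is continuous and $F(0)=0$. It suffices to find $\ell$ with $F(\ell)>C$. Indeed, $F$ then takes the value $C$, and $\gamma=0$ together with $p_a(b)=C$ implies $\Gamma=0$.

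Use the clock $\mathcal P$ and the barriers $a(\ell),b(\ell)$, with $\ell>0$. By (3.8) at $x=a(\ell)$, the bound $Y\le U_0$, and (S4),
$$0=q\int\tilde f'\,d\nu\le\Phi_q\int_0^\infty e^{-\Phi_qs}\tilde f'(a(\ell)+s)\,ds.$$
As $\tilde f'(-\infty)<0$, this shows that $a(\ell)$ is bounded below. Hence $b(\ell)\to\infty$.

Next take $x=b(\ell)$. Looking back to the last sale, or to time zero, gives
$$Y(t)\ge a(\ell)\vee\Big(b(\ell)+X(t)-\sup_{s\le t}X(s)\Big).$$
By (3.8) and Fatou's lemma, $\liminf_{\ell\to\infty}F(\ell)\ge\tilde f'(\infty)/q>C$. ∎
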